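# Handling Varied Objectives That React to Feedback: Minimax Regret at Every Level of Leakage

Claude

*Autonomous unpublished manuscript*

## Abstract

In *learning with varied objectives* (LVO), a learner repeatedly picks one of $K$ actions to minimize a changing weighted sum of $d$ sub-objectives. Ma, Zhang, Ding and Zhou proved the regret bound $\tilde O(K\sqrt{dT})$ over $T$ rounds. We show that the difficulty of the problem is governed by its *leakage*, the information that the weights carry about past feedback. With leakage at most $B$, the minimax regret is

$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{dKT}\,\min\{1+B/d,\ K,\ d^2\}^{1/4}\Big\}\Big)$$

for all $d,K,T\ge2$ and $B\in[0,\infty]$. A polynomial-time algorithm, VaChain, attains this rate. It improves the dependence on $K$ in the original theorem for every $B$. It also improves polynomially on the best known bounds for adaptive weights whenever $B$ is polynomially smaller than $d\min\{K,d^2\}$. We further show that no learner is optimal for all $B$ at once, and we extend the upper bound to actions with features.

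**Keywords:** learning with varied objectives, online decision making, adaptive environments, directed information

## 1 Introduction

A driver's preference between speed and fuel economy can change for different reasons. It may follow the road, respond to the mode that the car selected, or respond to the noisy outcome of earlier trips. The last reason is statistically special, because the next objective then depends on the noise in the learner's own data.

Ma et al. [12] formalized changing objectives as the LVO problem and allowed the weights to be fully adversarial. Their main theorem gives the VaRons algorithm regret $O(K\sqrt{dT\log(T/K)})$.

LVO is a linear contextual bandit of dimension $dK$, so other bounds are available. For weights fixed in advance, SupLinUCB-type methods give $\tilde O(\sqrt{dKT})$ [5, 11]. For adaptive weights, one confidence ellipsoid per action gives $\tilde O(d\sqrt{KT})$ [1]. The recent exponential-time algorithm of Jin [10], stated for Gaussian noise and a unit-norm parameter, has rate $\tilde O(K^{3/4}\sqrt{dT})$ in dimension $dK$. These results treat an environment that reacts slightly in the same way as one that reacts to everything. This raises a question:

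*How much must an environment learn about the feedback before varied objectives become harder to handle, and how does the regret grow after that?*

We answer it up to logarithmic factors. Reacting to the actions is free, and so are the first $d$ nats of information about the feedback. The regret then grows as the fourth root of the leakage and saturates at leakage $d\min\{K,d^2\}$. Theorem 3.1 gives the upper bound and Theorem 3.2 the matching lower bound. Theorem 3.3 determines, in a range of parameters, the cost of not knowing the leakage.

**Table 1: Regret bounds for LVO with $T$ large, omitting logarithms.**

| Method | Weights | Regret | Polynomial time |
|---|---|---|---|
| VaRons [12] | arbitrary | $\sqrt{dKT}\cdot K^{1/2}$ | ✓ |
| OFUL per action [1] | arbitrary | $\sqrt{dKT}\cdot d^{1/2}$ | ✓ |
| Repair-IX [10] | arbitrary | $\sqrt{dKT}\cdot K^{1/4}$ | × |
| SupLinUCB [5, 11] | fixed in advance | $\sqrt{dKT}$ | ✓ |
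| **VaChain, with matching lower bound** | leakage $\le B$ | $\sqrt{dKT}\cdot\min\{1+B/d,K,d^2\}^{1/4}$ | ✓ |

## 2 Problem Formulation

This section states the problem, defines leakage, and describes the obstacles.

**The LVO problem.** Fix $d,K,T\ge2$ and unknown vectors $\mathbf L(a)\in[0,1]^d$ for $a\in[K]$. In round $t$:

1. The environment draws $w_t\in\Delta_{d-1}$ from a law that may depend on $\mathbf L$ and on the history $(w_s,a_s,y_s)_{s<t}$.
2. The learner sees $w_t$ and picks $a_t$, possibly using private randomness.
3. The learner sees $y_t\in[0,1]$. Its law may depend on the history, $w_t$ and $a_t$, and its mean is $\ell_t(a_t)$, where $\ell_t(a)=w_t^\top\mathbf L(a)$.

**Performance measures.** The dynamic pseudo-regret is

$$\bar{\mathcal R}_T=\mathbb E\sum_{t=1}^T\big(\ell_t(a_t)-\min_a\ell_t(a)\big).$$

With $\mathbf L$ fixed, the *leakage* is the directed information [15] from the feedback to the weights:

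$$\mathcal I=\sum_{t=1}^T I\big(w_t\,;\,y_{<t}\mid w_{<t},a_{<t}\big)\in[0,\infty].$$

We say that an environment *has leakage at most $B$* if $\mathcal I\le B$ against every learner. The case $B=\infty$ is the setting of [12]. Three other cases are useful.

- An environment that knows $\mathbf L$ and sees all actions, but ignores the feedback, has $\mathcal I=0$.
- An environment that also asks at most $B$ yes/no questions about the feedback has $\mathcal I\le B\ln2$. Indeed, $\mathcal I$ is the least expected log-likelihood ratio against an environment that ignores the feedback. Answering the questions by fair coins gives one such environment, with ratio at most $2^B$.
- For discrete weights, $\mathcal I$ is at most the entropy of $(w_1,\dots,w_T)$. So an environment that sees everything, but switches at most $S$ times within a fixed menu of $N$ weight vectors, has $\mathcal I\le(S+1)\ln(NT)$.

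**Challenges.**

- **Actions reveal noise.** Even when $\mathcal I=0$, the environment can infer the learner's estimation error from its actions.
- **Errors are hidden.** Leakage lets the environment make one estimate wrong, and the learner does not know which one.
- **Weights are shared.** A lower bound cannot choose a separate feature vector for each action.

## 3 Our approaches

We first present VaChain and its guarantees, and then treat the contextual variant.

### 3.1 VaChain for the LVO problem

VaChain (*varied-objective chained holdouts*) keeps the log-barrier sampling rule of VaRons and replaces its estimator.

Let $D=dK$. Stack the vectors $\mathbf L(a)$ into $\theta\in\mathbb R^D$ and put $z_t(a)=\mathbf e_a\otimes w_t$. Then $\ell_t(a)=\langle z_t(a),\theta\rangle$, and both $\|\theta\|^2$ and $\|z_t(a)\|^2$ are at most $D$. Write

$$z_t=z_t(a_t),\qquad \Lambda=\lceil\log_2(DKT)\rceil,\qquad b_0=22\sqrt\Lambda .$$

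**Folds.** The samples are divided into $\Lambda$ folds. Each fold starts with $D$ virtual samples $(z,y)=(\mathbf e_i/\sqrt D,0)$. We work in $\mathbb R^{\Lambda D+T}$, with one coordinate for each virtual sample and each round.

Let $V_t^j=\sum_s z_sz_s^\top$, summed over the samples in fold $j$ before round $t$. Let $\phi_t^j(a)$ have coordinate $z_s^\top(V_t^j)^{-1}z_t(a)$ at each such sample $s$, and zero elsewhere. Define

$$f_t^j(a)=\sum_s\phi_t^j(a)_s\,y_s,\qquad \phi_t(a)=\sum_j\phi_t^j(a),\qquad \sigma_t(a)=\|\phi_t(a)\|,\qquad \psi_t(a)=\frac{\phi_t(a)}{\sigma_t(a)},$$

with $0/0=0$. Thus $f_t^j$ is the ridge estimate from fold $j$, and $\|\phi_t^j(a)\|^2=z_t(a)^\top(V_t^j)^{-1}z_t(a)$.

Let $\xi_s=y_s-\langle z_s,\theta\rangle$. Let $\xi^j$ equal $\xi$ on fold $j$ and zero elsewhere, and put $\xi^{\Lambda+1}=0$. Then

$$f_t^j(a)=\ell_t(a)+\langle\phi_t(a),\xi^j\rangle. \tag{1}$$

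**Trackers.** For each $j\in[\Lambda]$, a vector $u^j$, initially zero, tracks $\xi^j-\xi^{j+1}$. Their sum therefore tracks $\xi^1$.

Tracker $j$ keeps a growing list of *tests* $(v,Y,b)$ with $\|v\|\le1$. A test *fails* if $|Y-\langle v,u^j\rangle|>3b$. To *repair* $u^j$, repeatedly take the first failing test and set

$$u^j\leftarrow u^j+b\operatorname{sign}\big(Y-\langle v,u^j\rangle\big)\,v,$$

until no test fails or the tracker has made $T$ updates in total.

For $j<\Lambda$, the tests compare neighboring folds:

$$v=\psi_t(a),\qquad Y=\frac{f_t^j(a)-f_t^{j+1}(a)}{\sigma_t(a)},\qquad b=b_0. \tag{2}$$

The later folds influence the actions only through updates, and the expected number of updates falls geometrically along the chain until it reaches a level set by the leakage. This keeps the noise of the last fold hidden.

**Audits.** The last tracker checks old predictions against later feedback. For a scale $r\in\{1,2,4,\dots,2^\Lambda\}$, let

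$$x_i=r\,\phi_i(a_i)\,\mathbf 1\{r\sigma_i(a_i)\le1\}.$$

For a starting round $s$, set $g_s=\psi_s(a_s)$. For $i>s$, set $c_i=\langle x_i,g_{i-1}\rangle$ and $g_i=g_{i-1}-c_ix_i$. The audit test $(s,t,r)$, for $s\le t$, is

$$v=\frac{g_s-g_t}2=\frac12\sum_{i=s+1}^tc_ix_i,\qquad Y=\frac r2\sum_{i=s+1}^tc_i\big(f_i^\Lambda(a_i)-y_i\big),\qquad b=rb_0. \tag{3}$$

Since $\|x_i\|\le1$, we have $\|g_i\|^2\le\|g_{i-1}\|^2-c_i^2$. Hence $\|v\|\le1$ and $\sum_ic_i^2\le1$.

**Algorithm 1: VaChain**

**Require:** learning rate $\gamma>0$. Set $\eta=KT/(\gamma D)$. For $t=1,\dots,T$:

1. Receive $w_t$. For each $j<\Lambda$, add the tests (2) for all $a$ and repair $u^j$.
2. Compute $f_t(a)=f_t^1(a)-\langle\phi_t(a),u^1+\dots+u^\Lambda\rangle$ for all $a$.
3. Project $f_t(a)$ onto the interval $f_t^1(a)\pm2\sqrt{d\Lambda}\,\sigma_t(a)$.
4. Project $f_t(a)$ onto $[0,1]$, and set $\hat\ell_t(a)=f_t(a)-\min\{1,\eta\sigma_t(a)^2\}$.
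5. Sample $a_t$ from $p_t(a)=1/\big(\gamma(\hat\ell_t(a)+\lambda_t)\big)$, where $\lambda_t$ makes $p_t$ a distribution.
6. Observe $y_t$ and replace it by a Bernoulli draw with mean $y_t$. Add $(z_t,y_t)$ to the first fold that maximizes $\|\phi_t^j(a_t)\|$.
7. Add the tests (3) for all $s\le t$ and all $r$, and repair $u^\Lambda$.

There are polynomially many tests and at most $\Lambda T$ updates, so the running time is polynomial in $d,K,T$. Define

$$\Gamma(B)=d\,\min\{1+B/d,\ K,\ d^2\}^{1/2}.$$

All constants hidden by $O$ and $\Omega$ are absolute.

**Theorem 3.1.** *For every $\gamma>0$ and every environment, Algorithm 1 satisfies*

$$\bar{\mathcal R}_T=O\Big(\Lambda^3\Big(\frac{KT}\gamma+\gamma\,\Gamma(\mathcal I)\Big)\Big).$$

*In particular, if $\mathcal I\le B$ and $\gamma=\sqrt{KT/\Gamma(B)}$, then*

$$\bar{\mathcal R}_T=O\Big(\Lambda^3\sqrt{dKT}\,\min\{1+B/d,\ K,\ d^2\}^{1/4}\Big).$$

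**Remark 1 (Comparison).** The analysis of VaRons gives $\tilde O(KT/\gamma+\gamma dK)$. Theorem 3.1 replaces $dK$ by $\Gamma(\mathcal I)\le d\sqrt K$, with a larger logarithmic factor.

At $B=\infty$ our rate is the better of the rates from [1] and [10], and below saturation it is smaller than both. For example, when $K=B=d^2$, it is $d^{7/4}\sqrt T$, against $d^2\sqrt T$ from [1, 10] and $d^{5/2}\sqrt T$ from [12]. For $S\ge d$ fully adaptive switches within a menu of polynomial size, it is $\tilde O((dS)^{1/4}\sqrt{KT})$, against $O(\sqrt{SKT})$ from restarting at each switch.

**Theorem 3.2 (Minimax optimality).** *For all $d,K,T\ge2$, all $B\in[0,\infty]$ and every learner, some instance with leakage at most $B$ has*

$$\bar{\mathcal R}_T=\Omega\Big(\min\Big\{T,\ \sqrt{KT\,\Gamma(B)/\ln(2K)}\Big\}\Big).$$

The choice $\gamma=\sqrt{KT/d}$ needs no knowledge of $B$. Up to logarithms, it is optimal for $B\le d$ and its bound never exceeds that of VaRons. It is not optimal for larger $B$, and the next theorem shows that such a loss is unavoidable.

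**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Suppose that*

$$K\ge d^2,\qquad C\Lambda^2d\le B\le d^2,\qquad K^2d^4\le G\le\sqrt{KT\,\Gamma(B)/(C\Lambda)}.$$

*If a learner has regret at most $G$ on every instance with zero leakage, then it has regret $\Omega\big(KT\,\Gamma(B)/(\Lambda G)\big)$ on some instance with leakage at most $B$.*

**Remark 2 (Unknown leakage).** For $G$ above a constant multiple of $\Lambda^3\sqrt{dKT}$, Theorem 3.1 with $\gamma\asymp\Lambda^3KT/G$ attains this trade-off up to logarithms. For example, a learner that is optimal at $B=0$ must lose a factor $\tilde\Omega(d^{1/4})$ at $B=d^2$.

### 3.2 The contextual variant of LVO

In contextual LVO [12], each action has a known feature $\mathcal X(a)\in[0,1]^m$, and $\ell_t(a)=\langle w_t\otimes\mathcal X(a),\theta\rangle\in[0,1]$ with $\theta\in[0,1]^{dm}$. Run Algorithm 1 with $D=dm$ and $z_t(a)=w_t\otimes\mathcal X(a)$, omitting step 3.

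**Theorem 3.4.** *Let $\mathcal I\le B$ and $\bar B=\min\{B+1,dm\}$. With $\gamma^2=KT/(D/K+\sqrt{D\bar B/K})$, this variant satisfies*

$$\bar{\mathcal R}_T=O\Big(\Lambda^3\sqrt{dmT}\,\Big(1+\frac{K\bar B}{dm}\Big)^{1/4}\Big).$$

The corresponding bound in [12] is $O(\sqrt{dmKT\log T})$. We do not claim a matching lower bound for this variant.

## 4 Related work

**Linear contextual bandits.** The sampling rule and its reduction to squared error come from Abe and Long [2] and Foster and Rakhlin [8]. The closest work is Jin [10], who determines the minimax regret, up to logarithms, for unrestricted adaptive action sets. Three ingredients of our proofs appear there:

- mistake-bounded repairs of a ridge estimate, together with counting the repair sequences;
- a log-determinant bound on the repairs;
- a good action hidden by correlating its features with the estimation error.

That paper does not consider limited leakage. Its lower bound chooses the features of the actions separately, which LVO does not permit. Product-form trade-offs such as Theorem 3.3 are known in model selection [13].

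**Adaptive data analysis.** Protecting a holdout by revealing only rare disagreements goes back to [4, 7]. Russo and Zou [16] bound bias by mutual information. Gribelyuk et al. [9] use a chain of holdout blocks, each corrected by a block that undergoes fewer corrections, for adaptive queries and streaming. Our trackers apply the same principle to regression with a changing design. The recursion in (3) is a form of the decorrelation of Deshpande et al. [6].

## 5 Conclusion and Future work

We determined the minimax regret of LVO, up to logarithms, at every level of leakage, and attained it in polynomial time. The results are theoretical, and we have not optimized constants or running time. The exact logarithmic factors remain open, as does the cost of unknown leakage outside the range of Theorem 3.3.

# Supplementary Materials

## A Theoretical Analysis

### A.1 Proof of Theorem 3.1

Let $P$ be the law of the interaction. From now on, $y_t$ is the binary value from step 6. It is conditionally Bernoulli with mean $\ell_t(a_t)$. Given the original history, $w_t$ is independent of the earlier binary values, so this replacement does not increase the leakage.

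For each fold $j$, the matrix determinant lemma and the AM–GM inequality give

$$\sum_{\text{rounds }t\text{ in fold }j}\ln\big(1+\|\phi_t^j(a_t)\|^2\big)=\ln\frac{\det V^j_{T+1}}{\det V^j_1}\le D\ln(1+DT)\le D\Lambda. \tag{4}$$

The fold assignments and all test vectors are functions of $H=(w_t,a_t)_{t\le T}$. The test vectors are indexed by a fixed set of size $M\le KT+(\Lambda+1)T^2\le8^\Lambda/4$. Put $\tau=b_0/2$ and

$$\rho_j=\min\big\{\|u\|:\ |\langle v,\xi^j-u\rangle|\le\tau\text{ for every test vector }v\big\}.$$

This measures how much of the noise in fold $j$ the test vectors expose. Let $\bar u^j$ attain the minimum, so $\bar u^{\Lambda+1}=0$. The virtual part of $\xi^j$ has norm at most 1, so $\rho_j^2\le T+1$. Let $k_j$ be the total number of updates of tracker $j$.

**Lemma A.1.** *There is an event $\mathcal E_1$ of probability at least $1-e^{-100\Lambda}$ on which, for every $j$:*

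1. *every test of tracker $j$ satisfies $|Y-\langle v,\bar u^j-\bar u^{j+1}\rangle|\le2b$;*
2. *every repair ends with no failing test;*
3. *each update decreases $\|\bar u^j-\bar u^{j+1}-u^j\|^2$ by at least $b^2$, and hence $k_j\le2(\rho_j^2+\rho_{j+1}^2)/b_0^2$.*

*Proof.* By (1), a comparison test has $Y=\langle v,\xi^j-\xi^{j+1}\rangle$. An audit test has $Y-\langle v,\xi^\Lambda\rangle=-\frac r2\sum_ic_i\xi_i$. Each $c_i$ is determined before $y_i$, and $\sum_ic_i^2\le1$. By the Azuma–Hoeffding inequality, this difference exceeds $b$ in absolute value with probability at most $2e^{-8b_0^2}$.

A union bound gives an event $\mathcal E_1$ on which all tests satisfy $|Y-\langle v,\xi^j-\xi^{j+1}\rangle|\le b$. Part 1 follows because $2\tau\le b$.

Suppose that a vector $u^*$ satisfies $|Y-\langle v,u^*\rangle|\le2b$ for all tests of tracker $j$. At a failing test, $\langle v,u^*-u^j\rangle$ has the sign of the update and magnitude greater than $b$. So $\|u^*-u^j\|^2$ falls by at least $2b^2-b^2$. This proves part 3. Taking $u^*=\xi^j-\xi^{j+1}$ gives $k_j\le(T+2)/b_0^2<T$, which proves part 2. □

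The next lemma reduces bounds on $\rho_j$ to bounds for fixed combinations of test vectors. Define

$$\Phi_j(u)=2\langle u,\xi^j\rangle-\|u\|^2.$$

A fixed list of $k\ge0$ signed test indices defines a random vector $u=\tau\sum_{i=1}^k\pm v_i$.

**Lemma A.2.** *If a law $Q$ satisfies $\mathbb E_Qe^{\Phi_j(u)}\le A$ for every fixed list, then $\mathbb E_Qe^{\rho_j^2/6}\le2A$.*

*Proof.* Start from $u=0$. While some test vector has $|\langle v,\xi^j-u\rangle|>\tau$, add $\pm\tau v$ with the corresponding sign. Each step increases $\Phi_j(u)=\|\xi^j\|^2-\|\xi^j-u\|^2$ by at least $\tau^2$. So the process stops, after $k$ steps say, with $\Phi_j(u)\ge k\tau^2$.

At that point $|\langle u,\xi^j-u\rangle|\le k\tau^2$. Therefore

$$\rho_j^2\le\|u\|^2=\Phi_j(u)-2\langle u,\xi^j-u\rangle\le3\Phi_j(u),$$

and $\rho_j^2/6\le\Phi_j(u)-k\tau^2/2$. Summing over all lists gives

$$\mathbb E_Qe^{\rho_j^2/6}\le A\sum_{k\ge0}\big(2Me^{-\tau^2/2}\big)^k\le2A.\qquad\square$$

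We apply this twice. The first application shows that the last fold is exposed only as far as the environment's own leakage allows.

**Lemma A.3.** $\mathbb E\rho_\Lambda^2\le50(\mathcal I+2)$.

*Proof.* Assume $\mathcal I<\infty$ and fix $j\ge2$. Only trackers $j-1$, $j$ and $\Lambda$ read the feedback in fold $j$. Record their updates in a *script* whose entries specify the round, tracker, test index and sign. There are at most $W=6TM$ possible entries, and $\ln(2W)\le3\Lambda$.

Define a law $Q$ on scripts and interactions as follows.

- Draw the script first, giving each script of length $k$ probability $2^{-k-1}W^{-k}$.
- Draw each $w_t$ from its conditional law under $P$ given $(w_{<t},a_{<t})$.
- Run the algorithm, except that these trackers follow the script. Entries that name a test not yet created are ignored.
- Draw each $y_t$ from the Bernoulli law with mean $\ell_t(a_t)$.

When the script is the true record, the action probabilities under $P$ and $Q$ agree. The chain rule therefore gives

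$$\mathrm{KL}(P\|Q)\le\mathcal I+\ln2+3\Lambda\,\mathbb E(k_{j-1}+k_j+k_\Lambda).$$

Under $Q$, neither weights nor actions depend on the feedback in fold $j$. Given $H$, the non-virtual coordinates of $\xi^j$ are thus independent and centered, each in an interval of length 1. For any fixed list, Hoeffding's lemma yields

$$\mathbb E_Q\big[e^{\Phi_j(u)}\mid H\big]\le\exp\big(\|u\|^2/2+2\|u\|-\|u\|^2\big)\le e^2.$$

Write $R_j=\mathbb E_P\rho_j^2$. By Lemma A.2 and the Donsker–Varadhan inequality $\mathbb E_PX\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^X$, we have $R_j\le6(\mathrm{KL}(P\|Q)+3)$. Use Lemma A.1 on $\mathcal E_1$, and the cap of $T$ updates elsewhere. Since $36\Lambda/b_0^2\le1/12$,

$$R_j\le6\mathcal I+25+\tfrac1{12}\big(R_{j-1}+2R_j+R_{j+1}+R_\Lambda\big)\qquad(2\le j\le\Lambda).$$

Let $\omega_j=\mathcal I+1+2^{-j}T$ and $R^*=\max_{j\le\Lambda}R_j/\omega_j$. The sequence $\omega_j$ decreases, and $\omega_{j-1}\le2\omega_j$. If the maximum is attained at $j=1$, then $R^*\le2$. Otherwise $R^*\le25+R^*/2$. Thus $R^*\le50$, and $\omega_\Lambda\le\mathcal I+2$ finishes the proof. □

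The second application holds for any amount of leakage.

**Lemma A.4.** $\mathbb E\rho_\Lambda^2\le6(D\Lambda+2)$.

*Proof.* Let $\Psi_t$ be the linear map in the definition of $\phi_t$, so that $\phi_t(a)=\Psi_tz_t(a)$. By (2) and (3), a fixed list gives $u=\sum_t\Psi_t\chi_t$, where $\chi_t\in\mathbb R^D$ is determined by $(w_{\le t},a_{\le t})$.

Write $V_t=V_t^\Lambda$ and $C_t=\sum_{s\le t}\chi_s$. Let $Z_t=\sum_sz_s\xi_s$, summed over fold $\Lambda$ before round $t$. Keeping only the coordinates of this fold in $\|u\|^2$, we get

$$\begin{aligned}
\Phi_\Lambda(u)&\le2\sum_t\chi_t^\top V_t^{-1}Z_t-\sum_{s,t}\chi_s^\top V_{\max(s,t)}^{-1}\chi_t\\
&=\sum_t\Big(\|Z_t-C_{t-1}\|^2_{V_t^{-1}}-\|Z_t-C_t\|^2_{V_t^{-1}}\Big)\\
&\le1+\sum_t\Big(\|Z_{t+1}-C_t\|^2_{V_{t+1}^{-1}}-\|Z_t-C_t\|^2_{V_t^{-1}}\Big).
\end{aligned}$$

The last step uses $\|Z_1\|_{V_1^{-1}}^2=\|\theta\|^2/D\le1$.

Only rounds in fold $\Lambda$ contribute to the last sum. For such a round, put $h_t=z_t^\top V_t^{-1}z_t$ and $\alpha_t=z_t^\top V_t^{-1}(Z_t-C_t)$. By the Sherman–Morrison formula, its contribution is

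$$\frac{h_t\xi_t^2}{1+h_t}+\frac{2\alpha_t\xi_t-\alpha_t^2}{1+h_t}.$$

The first terms sum to at most $D\Lambda$ by (4). The exponential of each second term has conditional mean at most 1, by Hoeffding's lemma. Hence $\mathbb E_Pe^{\Phi_\Lambda(u)}\le e^{1+D\Lambda}$. Apply Lemma A.2 with $Q=P$, and then Jensen's inequality. □

The audits turn a small $\rho_\Lambda$ into a small prediction error. For $\beta>0$, define the *excess error* of the value $f_t(a)$ from step 4:

$$\epsilon_t(a)=\big(|f_t(a)-\ell_t(a)|-\beta\sigma_t(a)\big)_+ .$$

Let $\mathcal E_2$ be the event that every interval in step 3 contains $\ell_t(a)$. Theorem 1 of [1] states that, for conditionally $\frac12$-sub-Gaussian noise and with probability at least $1-\delta$, the sum over real samples satisfies

$$\Big\|\sum_{s<t}z_s\xi_s\Big\|^2_{V_t^{-1}}\le\tfrac14\ln\frac{\det V_t}{\det V_1}+\tfrac12\ln\frac1\delta\quad\text{for all }t.$$

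Apply it to each action's $d$-dimensional block of fold 1, with $\delta=1/(K^2T)$. The right side is at most $d\Lambda$, and the virtual samples add at most 1 to the norm. So $P(\mathcal E_2^c)\le1/(KT)$.

**Lemma A.5.** *Fix a scale $r$ and let $\beta=50\Lambda rb_0$. On $\mathcal E_1\cap\mathcal E_2$,*

$$\sum_t\epsilon_t(a_t)^2\le11(\Lambda+2)^2\rho_\Lambda^2/r^2 .$$

*Proof.* We omit the argument $a_t$. Call round $t$ *active* if $r\sigma_t\le1$. Other rounds have $\epsilon_t=0$.

Let $\delta_n=\bar u^\Lambda-u^\Lambda$ at the end of round $n$, so $\|\delta_0\|=\rho_\Lambda$. By (1), the error in step 2 is

$$\sum_{j<\Lambda}\langle\phi_t,\xi^j-\xi^{j+1}-u^j\rangle+\langle\phi_t,\xi^\Lambda-\bar u^\Lambda\rangle+\langle\phi_t,\delta_{t-1}\rangle .$$

No comparison test fails, and the projections do not increase the error. Thus

$$|f_t-\ell_t|\le3\Lambda b_0\sigma_t+|\langle\phi_t,\delta_{t-1}\rangle|. \tag{5}$$

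*A fixed vector.* Fix $n$. Suppose that $|\langle v,U\rangle|\le10rb_0$ for the vectors of all audits $(t,n,r)$ with $t\le n$. We claim that

$$\sum_{\text{active }t\le n}\big(|\langle\phi_t,U\rangle|-20rb_0\sigma_t\big)_+^2\le\|U\|^2/r^2. \tag{6}$$

Let $A_i=I-x_ix_i^\top$ and $U_t=A_{t+1}\cdots A_nU$. The vector $v$ of audit $(t,n,r)$ satisfies $\psi_t=2v+A_n\cdots A_{t+1}\psi_t$. For active $t$, this gives

$$|\langle\phi_t,U\rangle|\le20rb_0\sigma_t+|\langle x_t,U_t\rangle|/r.$$

Since $U_{t-1}=A_tU_t$, we have $\langle x_t,U_t\rangle^2\le\|U_t\|^2-\|U_{t-1}\|^2$. Summing proves (6).

*Increments.* By Lemma A.1, every audit created by round $n$ satisfies $|\langle v,\delta_n\rangle|\le5b$. So (6) applies at time $n$ to $\delta_n$, and also to $U=\delta_n-\delta_{n'}$ for any $n'\ge n$. This $U$ is the sum of the updates $\pm b_iv_i$ made in rounds $n+1,\dots,n'$. Hence $|\langle U,\delta_{n'}\rangle|\le5\sum_ib_i^2$, and part 3 of Lemma A.1 gives

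$$\|U\|^2=\|\delta_n\|^2-\|\delta_{n'}\|^2-2\langle U,\delta_{n'}\rangle\le11\big(\|\delta_n\|^2-\|\delta_{n'}\|^2\big).$$

The squared norms of increments over disjoint intervals therefore sum to at most $11\rho_\Lambda^2$.

*Dyadic decomposition.* Put $n_k(t)=\min\{T,2^k\lceil t/2^k\rceil\}$. Then

$$\delta_{t-1}=(\delta_{t-1}-\delta_t)+\sum_{k=0}^{\Lambda-1}\big(\delta_{n_k(t)}-\delta_{n_{k+1}(t)}\big)+\delta_T .$$

We bound each of these $\Lambda+2$ pieces over the active rounds.

- For the first piece, $\|\phi_t\|\le1/r$ gives $\sum_t\langle\phi_t,\delta_{t-1}-\delta_t\rangle^2\le11\rho_\Lambda^2/r^2$.
- At level $k$, a nonzero piece is the increment over an interval $(i2^k,\min\{T,(i+1)2^k\}]$ with $t\le i2^k$. These intervals are disjoint. Applying (6) to each bounds the total squared excess over $20rb_0\sigma_t$ by $11\rho_\Lambda^2/r^2$.
- For $\delta_T$, (6) bounds the same squared excess by $\rho_\Lambda^2/r^2$.

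Finally, $3\Lambda b_0+20(\Lambda+1)rb_0\le\beta$. The lemma follows from (5) and the triangle inequality in $\ell_2$. □

**Proof of Theorem 3.1.** If $\eta<1$, then $\gamma D/K>T$ and the bound is trivial. Assume $\eta\ge1$, and write $s_t(a)=\min\{1,\eta\sigma_t(a)^2\}$. For any $\beta$, the inequalities $\beta\sigma\le\eta\sigma^2+\beta^2/(4\eta)$ and $|f_t-\ell_t|\le1$ give

$$|f_t(a)-\ell_t(a)|\le s_t(a)+\frac{\beta^2}{4\eta}+\epsilon_t(a).$$

For an optimal action $a^*$, the sampling rule gives

$$\sum_ap_t(a)\hat\ell_t(a)-\hat\ell_t(a^*)=\frac K\gamma-\frac1{\gamma p_t(a^*)}.$$

We also have $\epsilon_t(a^*)\le\frac1{\gamma p_t(a^*)}+\frac\gamma4p_t(a^*)\epsilon_t(a^*)^2$ and $\epsilon_t(a)\le\frac1\gamma+\frac\gamma4\epsilon_t(a)^2$. Combining these,

$$\sum_ap_t(a)\ell_t(a)-\ell_t(a^*)\le\frac{K+1}\gamma+\frac{\beta^2}{2\eta}+\sum_ap_t(a)\Big(2s_t(a)+\frac\gamma2\epsilon_t(a)^2\Big).$$

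The fold $j$ chosen in step 6 satisfies $\sigma_t(a_t)^2\le\Lambda\|\phi_t^j(a_t)\|^2$. Using (4) and $\min\{1,h\}\le2\ln(1+h)$, we get $\sum_ts_t(a_t)\le2\eta D\Lambda^3$. Hence

$$\bar{\mathcal R}_T=O\Big(\frac{\Lambda^3KT}\gamma+\frac{\gamma\beta^2D}K+\gamma\,\mathbb E\sum_t\epsilon_t(a_t)^2\Big). \tag{7}$$

The complement of $\mathcal E_1\cap\mathcal E_2$ contributes only $O(\gamma/K)$.

Let $\bar I=\min\{\mathcal I+1,D\}$. Lemmas A.3–A.5 bound the last two terms of (7) by $O\big(\gamma\Lambda^3(r^2D/K+\bar I/r^2)\big)$, for every scale $r$. Choose $r$ within a factor of 2 of $\max\{1,(K\bar I/D)^{1/4}\}$. This gives

$$\bar{\mathcal R}_T=O\Big(\Lambda^3\Big(\frac{KT}\gamma+\gamma\frac DK+\gamma\sqrt{\frac{D\bar I}K}\Big)\Big). \tag{8}$$

With $D=dK$, this proves the first two branches of $\Gamma$. For the third, take $\beta=4\sqrt{d\Lambda}$ in (7). On $\mathcal E_2$, step 3 makes every excess error zero, so $\bar{\mathcal R}_T=O(\Lambda^3KT/\gamma+\gamma d^2\Lambda)$. □

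### A.2 Proof of Theorem 3.2

All feedback in the lower bounds is Bernoulli. We bound the regret averaged over a prior on $\mathbf L$, which implies the same bound for some fixed $\mathbf L$.

Let $\mathsf U$ be the uniform law on $\{\pm1\}^q$. We use three standard facts.

- **(F1)** For $p,p'\in[1/4,3/4]$, $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le\frac{(p-p')^2}{p'(1-p')}\le\frac{16}3(p-p')^2$.
- **(F2)** Marton's inequality [14]: for every law $\nu$ on $\{\pm1\}^q$, there is a coupling of $\vartheta\sim\nu$ and $x\sim\mathsf U$ with $\mathbb E[1-\langle x,\vartheta\rangle/q]\le\sqrt{2\,\mathrm{KL}(\nu\|\mathsf U)/q}$.
- **(F3)** If $x\sim\mathsf U$ is independent of at most $K$ sign vectors $\vartheta_a$, then $\mathbb E\max_a(\langle x,\vartheta_a\rangle/q)^2\le4\ln(2K)/q$. This follows from $\mathbb E\exp(\langle x,\vartheta_a\rangle^2/(4q))\le\sqrt2$.

**Small leakage.** There is a prior on $K$-armed Bernoulli bandits under which every learner has regret $\Omega(\min\{n,\sqrt{Kn}\})$ in $n$ rounds [3, Theorem 5.1 and its proof]. Place independent copies on $d'=\min\{d,T\}$ coordinates, and present each coordinate for $\lfloor T/d'\rfloor$ rounds. This gives regret $\Omega(\min\{T,\sqrt{dKT}\})$ with zero leakage.

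Now let

$$q=\big\lfloor\tfrac12\min\{B/d,K,d^2\}^{1/2}\big\rfloor .$$

Since $\Gamma(B)\le d(2q+3)$, the bound above suffices when $q<64\ln(2K)$. Assume $q\ge64\ln(2K)$.

**Construction.** Form $\lfloor d/(2q)\rfloor$ groups, each with $2q$ coordinates $(i,\pm)$. In each group, action $a$ has an independent $\vartheta_a\sim\mathsf U$ and loss $\frac12\mp\Delta\vartheta_{a,i}$ on coordinate $(i,\pm)$. A vector $x\in\{\pm1\}^q$ defines the weight that is uniform on the coordinates $(i,x_i)$. Under this weight,

$$\ell(a)=\tfrac12-\Delta\mu(a),\qquad\mu(a)=\langle x,\vartheta_a\rangle/q.$$

The groups are used in turn, each for $S=\lfloor q^2/\ln(2K)\rfloor\le K/4$ blocks. The total number of blocks is $N=\Omega(\Gamma(B)/\ln(2K))$. The block length and the gap are

$$n=\max\{1,\lfloor T/N\rfloor\},\qquad\Delta=\min\{1/4,\sqrt{K/n}/64\}.$$

If $T<N$, only the first $T$ blocks are played. Leftover rounds repeat the last weight. At least $T/2$ rounds lie in blocks.

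Let $\nu_a$ be $\mathsf U$ reweighted by the likelihood of the feedback of action $a$ so far in the current group. An action is *live* if it has not yet been planted in this group. At the start of a block, the environment *plants* a uniformly random live action $A$. It draws $x$ given $\vartheta_A$ from the coupling (F2) for $\nu_A$, and uses this $x$ throughout the block.

The weight sequence has entropy at most $Nq\ln2\le dq^2\le B$, which bounds the leakage.

Condition on the history and on the earlier planted actions. The likelihood factorizes over actions, so the $\vartheta_a$ are independent, and each live one has law $\nu_a$. Consequently, $x$ is uniform and independent of $A$. Given $A$, it is also independent of $(\vartheta_a)_{a\ne A}$.

**Lemma A.6.** *In every block, $\mathbb E\max_{a\ne A}|\mu(a)|\le1/4$ and $\mathbb E\mu(A)\ge7/8$. The expected fraction of rounds with $a_t=A$ is at most $1/8$.*

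*Proof.* The first claim follows from (F3).

For the second, condition on the earlier planted actions and their parameters. Then $\mathbb E\sum_{a\text{ live}}\mathrm{KL}(\nu_a\|\mathsf U)$ is the conditional mutual information between the live parameters and the history. In the chain rule, only feedback on the currently live actions contributes. Compare each such observation with $\mathrm{Ber}(1/2)$, and use (F1) and (F3):

$$\mathbb E\sum_{a\text{ live}}\mathrm{KL}(\nu_a\|\mathsf U)\le Sn\cdot4\Delta^2\cdot\frac{4\ln(2K)}q\le\frac{Kq}{256}.$$

At least $K/2$ actions are live, so $\mathbb E\,\mathrm{KL}(\nu_A\|\mathsf U)\le q/128$. By (F2), $\mathbb E[1-\mu(A)]\le1/8$.

For the third, condition on the history, the earlier planted actions and $x$. Let $P_a$ be the law of the block given $A=a$. Let $P_\circ$ be its law when all parameters retain their distribution from before $x$ was drawn. The two priors differ only in $\vartheta_a$. If $N_a$ counts the pulls of $a$ in the block, (F1) gives $\mathrm{KL}(P_\circ\|P_a)\le22\Delta^2\,\mathbb E_\circ N_a$. Apply Pinsker's inequality and average over the live actions:

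$$\mathbb E[N_A/n]\le2/K+\sqrt{22n\Delta^2/K}\le1/8.\qquad\square$$

By Lemma A.6, each block has expected regret at least $n\Delta(7/8-1/8-1/4)=n\Delta/2$. The total is at least $T\Delta/4=\Omega(\min\{T,\sqrt{KTN}\})$, which proves Theorem 3.2. □

### A.3 Proof of Theorem 3.3

We build two environments that the learner cannot distinguish. Exploration is costly in the first and necessary in the second.

Fix a small absolute constant $\varepsilon>0$, and then take $C$ sufficiently large. Put $q=\lfloor\sqrt{B/d}/4\rfloor$ and $S=q^2\le d/16$. Use $\lfloor d/(4q)\rfloor$ groups as in Section A.2, each for $S$ blocks. There are $N=\Theta(\Gamma(B))$ blocks, with $N\le d^{3/2}$, each of length $n=\lfloor T/N\rfloor$. Set

$$\Delta=\frac{\varepsilon^2KN}{\Lambda G},\qquad\kappa=\frac{\Lambda\Delta^2}\varepsilon,\qquad h=\frac\kappa K .$$

The assumptions imply $\Delta\le\varepsilon^2/(\Lambda Kd^2)$ and $T\ge2N$.

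**Losses.** Form $2S$ classes of $\lfloor(K-1)/(2S)\rfloor$ *risky* actions each. The remaining actions are *safe* and have loss $\frac12-\frac\Delta2$ on every coordinate. Reserve one coordinate per class and one neutral coordinate. A risky action has loss $\frac12\mp2\Delta\vartheta_{a,i}$ on the group coordinates, $\frac34$ on its own class coordinate, and $\frac12$ elsewhere.

Half of the weight encodes $x$. A class is switched *off* by putting weight $1/(4S)$ on its coordinate. The remaining weight goes to the neutral coordinate. For a risky action,

$$\ell(a)=\tfrac12-\Delta\mu(a)+\mathbf 1\{a\text{ is off}\}/(16S).$$

All classes are *live* when a group starts, and one class is *retired* in each block. So at least $K/4$ risky actions are always live. While a block is *open*, exactly the retired classes are off. After it *closes*, all classes are off until the next block.

**The first environment, $P_0$.** Each block opens with an independent uniform $x$. After each pull of a live action in an open block, an *alarm* occurs with probability $h$. An alarm closes the block and retires the class of that action. Without an alarm, the block closes after $\lceil1/h\rceil$ such pulls or after its last round, whichever comes first, and a uniformly random live class is retired.

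This environment ignores the feedback, so the learner's regret is at most $G$. By Hoeffding's inequality, all values $|\mu(a)|$ in all blocks are at most $1/4$, except with probability $2KNe^{-q/32}\le1/T$. On that event, each risky pull costs at least $\Delta/4$. A pull of an off action always costs at least $1/(32S)$. Hence

$$\mathbb E_0[\#\text{risky pulls}]\le5G/\Delta,\qquad\mathbb E_0[\#\text{off pulls}]\le32SG. \tag{9}$$

Call a block *quiet* if it has no alarm and fewer than $\min\{1/h,n/2\}$ risky pulls. By (9) and the upper bound on $G$,

$$\mathbb E_0[\#\text{blocks that are not quiet}]\le(2h+2/n)\cdot5G/\Delta=O(\varepsilon N). \tag{10}$$

**The second environment, $P_1$.** Each block draws $A$, equal to each live action with probability $1/(100K)$ and to $\varnothing$ otherwise. The *transcript* consists of the vectors $x$, the actions, the feedback, the alarms and the retirements. Let $\pi$ be the current posterior of $A$ given the transcript. It is defined recursively and does not depend on the learner's algorithm.

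- If $A=a$, draw $x$ from the coupling (F2) for $\nu_a$. Raise an alarm with probability $\kappa$ after each pull of $a$ in the open block, and never otherwise. Retire the class of $a$ when the block closes.
- If $A=\varnothing$, draw $x$ uniformly. After a live pull in the open block, raise an alarm with probability $(h-\kappa\pi(a_t))/\pi(\varnothing)$. At a closing without alarm, when $J$ classes are live, retire the live class $F$ with probability $(1/J-\pi(F))/\pi(\varnothing)$.

All other rules are unchanged. These probabilities are valid as long as $\pi(a)\le1/(2K)$ for all actions $a$. If this condition fails while a block is open, the environment *gives up* and follows the rules of $P_0$ from then on.

The weights are determined by the vectors $x$, the closing times and the retired classes. So the leakage is at most $N(q\ln2+\ln(Td))\le2Nq\le B$.

**Lemma A.7.** *Stop the transcript when the condition for giving up first holds. Under $P_0$, this happens with probability $O(\varepsilon)$. The laws of the stopped transcript under $P_0$ and $P_1$ have total variation distance $O(\sqrt\varepsilon)$.*

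*Proof.* Before the stop, the class of a planted action is always retired at the end of its block. So at the start of a block, the live parameters are independent with laws $\nu_a$, under both environments. They are also independent of all other unobserved variables. It follows that the new $x$ is uniform given the transcript. By construction, alarms and retirements also have the same conditional laws under both environments.

Only the feedback can differ. For a live pull in an open block, the conditional means differ by at most $2\Delta\pi(a_t)\le\Delta/K$. For an off pull, they differ by at most $2\Delta$. By (F1) and (9), the stopped transcripts satisfy

$$\mathrm{KL}(P_0\|P_1)=O\Big(\frac Nh\cdot\frac{\Delta^2}{K^2}+SG\Delta^2\Big)=O(\varepsilon).$$

Here we used $N\le K$ and $K^2N^2S\le G$. Pinsker's inequality gives the total variation bound.

Next, fix a block and a live action $a$. At a pull of $a$, let $X$ be the ratio of the conditional probability of the feedback under $A=a$ to that under $P_0$. Let $Z$ be the running product of the factors $(1-\kappa)X$.

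Consider the odds $\pi(a)/\pi(\varnothing)$, which start at no more than $1/(99K)$. Feedback on $a$ multiplies them by $X$, and feedback on other actions leaves them unchanged. Each live pull without an alarm multiplies them by at most $(1-\kappa\mathbf 1\{a_t=a\})/(1-2h)$. We have $(1-2h)^{-\lceil1/h\rceil}\le10$, and at any time at most one factor $1-\kappa\ge1/2$ is still to be applied. So $\pi(a)\le Z/(4K)$, and giving up requires $Z>2$.

Under $P_0$, $X$ has conditional mean 1 and lies in $1\pm8\Delta$. Hoeffding's lemma bounds the conditional mean of $X^{2\Lambda}\le e^{2\Lambda(X-1)}$ by $e^{128\Lambda^2\Delta^2}$. Thus $Z^{2\Lambda}$ is a supermartingale when $\varepsilon\le1/64$. Ville's inequality and a union bound show that the stop occurs with probability at most $KN4^{-\Lambda}=O(\varepsilon)$. □

It remains to check that the planted actions are good. Under $P_0$, the information bound in Lemma A.6 gives, at the start of any block,

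$$\mathbb E_0\sum_{a\text{ risky}}\mathrm{KL}(\nu_a\|\mathsf U)=O\Big(\frac Sh\cdot\frac{\Delta^2\Lambda}q+SG\Delta^2\Big)=O(\varepsilon Kq).$$

Under $P_1$, condition on an unstopped transcript at the start of the block. By (F2) and Markov's inequality, the probability that $A\ne\varnothing$ and $\mu(A)<3/4$ is at most

$$\min\Big\{1,\ \frac4K\sum_{a\text{ live}}\sqrt{2\,\mathrm{KL}(\nu_a\|\mathsf U)/q}\Big\}.$$

This bounded function of the transcript has mean $O(\sqrt\varepsilon)$ under $P_0$, and hence also under $P_1$ by Lemma A.7.

Call a block *good* if the environment never gives up, the block is quiet, $A\ne\varnothing$, and $\mu(A)\ge3/4$. The preceding bounds give

$$P_1(\text{block is good})\ge\tfrac1{400}-P_0(\text{block is not quiet})-O(\sqrt\varepsilon).$$

By (10), the expected number of good blocks is at least $N/800$ for small $\varepsilon$. In a good block, $A$ is never off and beats the safe actions by at least $\Delta/4$. The learner plays a safe action in at least $n/2$ of its rounds. The regret under $P_1$ is therefore

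$$\Omega(Nn\Delta)=\Omega\big(KT\,\Gamma(B)/(\Lambda G)\big).\qquad\square$$

### A.4 Proof of Theorem 3.4

Apart from the event $\mathcal E_2$, the derivation of (8) uses only the following properties:

- $z_t(a)$ is a known function of $(w_t,a)$;
- $\ell_t(a)=\langle z_t(a),\theta\rangle\in[0,1]$;
- $\|z_t(a)\|^2\le D$ and $\|\theta\|^2\le D$.

All three hold with $D=dm$. The event $\mathcal E_2$ is not needed when step 3 is omitted. Substituting $\bar I\le\bar B$ and the stated $\gamma$ into (8) proves the theorem. □
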